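# Conditional quadratic lower bounds for one-sided crossing probabilities of jump processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The p-values of one-sided Kolmogorov-Smirnov type statistics reduce to the probability that a Poisson process stays above a boundary, which Moscovich computes in $O(n^2)$ operations. We show that, under a hardness hypothesis, the exponent 2 is optimal once the size of a jump may depend on its time. This holds for $n$ steps, $n$ levels and $\log^2 n$ bits of accuracy. The same lower bound applies to p-values for weighted samples and to finite-time ruin probabilities.

The hypothesis concerns low-degree equations over $\mathbb F_2$. It holds if satisfiability of general CNF formulas in $v$ variables needs time $2^{(1-o(1))v}$. To our knowledge it is unaffected by the recent refutation of the Strong Exponential Time Hypothesis.

Under the same hypothesis, and at polylogarithmic accuracy, the optimal exponent for two-point increments of size at most $n^\gamma$, $0<\gamma\le1$, is exactly $1+\gamma$. For compound Poisson processes with a fixed number $d$ of jump laws, we give an algorithm that is near-linear at this accuracy. For general $d$, the Orthogonal Vectors hypothesis excludes time $n^{2-\delta}d^{O(1)}$.

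**Keywords:** Boundary crossing, Stochastic process, Goodness-of-fit, Ruin probability, Fine-grained complexity

## 1. Introduction

Let $X_1,\dots,X_n$ be independent non-negative integer random variables and let $\xi_t=X_1+\dots+X_t$. We study the time needed to compute the non-crossing probability
$$\Pr[\forall t:\ \xi_t\ge b_t], \tag{1}$$
where $b_1,\dots,b_n\in\{0,\dots,n\}$ are given bounds. With $\lambda_t\in[0,1]$, $w_t\in\{0,\dots,n\}$ and $N_t\sim\mathrm{Pois}(\lambda_t)$, we consider three kinds of increments.

- **(P)** $X_t=w_tN_t$. This is a Poisson process whose jumps during step $t$ have size $w_t$.
- **(B)** $X_t=w_t$ with probability $\lambda_t$, and $X_t=0$ otherwise.
- **(C)** $X_t$ is a sum of $N_t$ independent jumps with law $\mu_{i(t)}$, where $\mu_1,\dots,\mu_d$ are given laws on $\{0,\dots,n\}$.

To compute (1) *to $L$ bits* means to do so with additive error $2^{-L}$, where $L\ge\log n$ and the parameters are rationals with $O(L)$ bits. Logarithms are in base 2 and time is measured on a word RAM. All lower bounds apply to bounded-error randomized algorithms.

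The null distribution of a one-sided Kolmogorov-Smirnov type statistic is obtained from two instances of (P) of size $O(n)$ with unit jumps. Moscovich (2023) gave an $O(n^2)$ method for this case, and pointed to other jump processes and to risk models as further uses of the approach. We ask how far below quadratic time the approach can be taken. The answer depends on the jumps.

| Increments | Time achieved | Time excluded, for every $\delta>0$ | Assumption and accuracy |
|---|---|---|---|
| (P) or (B) | $n^2L^{O(1)}$ | $O(n^{2-\delta})$ | Hypothesis 1, $L=\log^2n$ |
| (B) with $w_t\le n^\gamma$, $0<\gamma\le1$ | $n^{1+\gamma}L^{O(1)}$ | $O(n^{1+\gamma-\delta})$ | Hypothesis 1, $L=\log^3n$ |
| (C) | $nL^{O(d)}$ | $n^{2-\delta}d^{O(1)}$ | Hypothesis 2, $L=\log^2n$ |

Hypothesis 1 concerns low-degree equations over $\mathbb F_2$, and Hypothesis 2 is the Orthogonal Vectors hypothesis. The upper bounds are unconditional. They show that hard instances need both large jumps and a jump law that changes with time. In particular, our lower bounds do not, and cannot, extend to unit jumps at this accuracy.

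### 1.1 Outline

Our main contribution is a boundary that turns the single number (1) into a sum of coefficients of many unrelated polynomial products. Section 2 describes two applications and Section 3 reviews earlier work. Section 4 contains the propagation identity, the two hypotheses and an algebraic lemma. We prove the lower bounds in Section 5 and the upper bounds in Section 6.

## 2. Motivation

### 2.1 p-values for weighted samples

Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, and give an observation at $x$ the weight $w(x)$, as in importance sampling. The one-sided Kolmogorov-Smirnov statistic becomes
$$D_w=\sup_{x\in[0,1]}\Big(\int_0^x w-\frac1n\sum_{j=1}^n w(U_j)\mathbf 1(U_j\le x)\Big). \tag{2}$$
For $w\equiv1$ this is the usual $D_n^-$. We take $w$ to be a step function with at most $n$ pieces and values in $\{0,\dots,n\}$. The task is to compute the p-value $\Pr[D_w>s]$.

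### 2.2 Ruin probabilities

Suppose that in period $t$ an insurer pays a claim $w_t$ with probability $\lambda_t$. Let $a_t\in\{0,\dots,n\}$ be its initial capital plus the premiums received up to that period. It avoids ruin with probability
$$\Pr[\forall t:\ \xi_t\le a_t], \tag{3}$$
where the increments are of type (B). Dynamic programming evaluates (3) in $O(n^2)$ operations. Corollary 1 gives a conditional quadratic lower bound for both applications.

## 3. Existing methods

### 3.1 Algorithms

Stepwise Poisson propagation costs $O(n^3)$ operations (Khmaladze and Shinjikashvili, 2001), or $O(n^2\log n)$ with the FFT (Moscovich and Nadler, 2017). Moscovich (2023) reaches $O(n^2)$ by convolving over a block of steps and subtracting the paths that cross inside it. Compound processes with integer jumps were treated by Picard and Lefèvre (1997) and, with the FFT, by Dimitrova et al. (2020). The methods we know for a general jump law and boundary take at least quadratic time.

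Recursive use of the FFT near a boundary is known for convolution equations (Hairer et al., 1985) and stencil computations (Ahmad et al., 2021). It is also folklore for counting lattice paths under a staircase. Proposition 4 and Theorem 3(a) adapt this known idea, and we include them to show that our lower bounds are tight.

### 3.2 Lower bounds

We know of no earlier polynomially superlinear lower bound for (1). Abraham (2026) proves a bound based on $k$-SUM for multinomial tests with additive statistics. Abboud et al. (2020) prove conditional bounds for scheduling with deadlines, which also constrains prefix sums.

Several standard hardness assumptions were refuted in 2026. They include 3SUM and APSP (Alman and Vassilevska Williams, 2026), the Hyperclique hypothesis (Fischer, 2026), and the Exponential Time Hypothesis along with its strong form for bounded-width formulas (see MIT Hardness Group, 2026). We assume none of these.

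## 4. Technical background

### 4.1 Propagation with first crossings

Since $\xi$ is non-decreasing, we may replace the bounds by their running maximum. After inserting at most $n$ zero increments, we may assume that $b_0=0$ and $b_t-b_{t-1}\in\{0,1\}$.

Let $\varphi_t(z)=\mathbb E z^{X_t}$ and $\Phi_{s,t}=\prod_{s<j\le t}\varphi_j$. Let $Q_t(z)$ be the generating function of $\xi_t$ restricted to paths that have not crossed up to step $t$. Let $c_t$ be the probability of a first crossing at $t$, so that (1) equals $1-\sum_t c_t$.

A first crossing at $t$ requires $b_t>b_{t-1}$ and occurs at level $b_t-1$. Hence $Q_t=Q_{t-1}\varphi_t-c_tz^{b_t-1}$. Working modulo $z^n$, this recursion computes (1) in time $n^2L^{O(1)}$. Iterating it gives the block identity of Moscovich (2023),
$$Q_t=Q_s\Phi_{s,t}-G_{s,t},\qquad G_{s,t}=\sum_{s<j\le t}c_jz^{b_j-1}\Phi_{j,t}. \tag{4}$$
The numbers $c_{s+1},\dots,c_t$ depend only on the coefficients of $Q_s$ at the levels in $[b_s,b_t)$.

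### 4.2 Hardness hypotheses

**Hypothesis 1.** For no $\varepsilon,\alpha>0$ does a bounded-error algorithm solve the following problem in time $O(2^{(1-\varepsilon)v})$. The input is at most $\alpha v$ polynomials over $\mathbb F_2$ of degree at most $\alpha v$ in $v$ variables, as lists of multilinear monomials. The output is the parity of the number of their common zeros.

**Hypothesis 2** (Orthogonal Vectors in moderate dimension; Gao et al., 2017). For no $\varepsilon>0$ does a bounded-error algorithm decide, in time $N^{2-\varepsilon}D^{O(1)}$, whether two lists of $N$ vectors in $\{0,1\}^D$ contain a pair, one from each list, with disjoint supports.

Throughout, $\kappa$ denotes the binary entropy of $\alpha<1/2$. Thus $\kappa\ge\alpha$, a multilinear polynomial of degree at most $\alpha v$ has at most $2^{\kappa v}$ monomials, and $\kappa\to0$ as $\alpha\to0$. The next lemma, proved by standard arguments in Appendix B, shows what a failure of Hypothesis 1 would entail.

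**Lemma 1.** *If Hypothesis 1 fails, then there are $\varepsilon,\beta>0$ and bounded-error algorithms that decide:*

1. *solvability of at most $2^{\beta v}$ equations of degree at most $\beta v$ in $v$ variables over $\mathbb F_2$, in time $2^{(1-\varepsilon)v}v^{O(1)}$;*
2. *satisfiability of CNF formulas with $v$ variables and at most $2^{\beta v-2}$ clauses of any width, in the same time;*
3. *existence of a $k$-clique in an $h$-uniform hypergraph on $N$ vertices, in time $N^{(1-\varepsilon)k+o(1)}$, for all fixed $h$ and $k\ge h/\beta$.*

To our knowledge, none of these three algorithms is known and Hypothesis 2 is open. The known savings for equations and hypercliques depend on the degree and on $h$ (Dinur, 2021; Fischer, 2026). The new 3-SAT running time has exponent $v^{1-o(1)}$, so it gives nothing through the usual conversion of a formula with $v^2$ long clauses to 3-CNF.

### 4.3 Boolean functions as sparse polynomials

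Let $q=2^k$ and let $F=\mathbb F_2(\theta)$ be the field with $q$ elements, identified with $\mathbb F_2^k$ by the basis $1,\theta,\dots,\theta^{k-1}$. Every function $f:F\to\mathbb F_2$ is given by a unique polynomial in $F[a]$ of degree less than $q$.

Fix $r\ge1$. Expand the coefficients of this polynomial in the basis, and replace each $\theta^ja^e$ by $z^{j+rke}$. The result is a polynomial $\hat f\in\mathbb F_2[z]$ of degree less than $rkq$. The map $f\mapsto\hat f$ is $\mathbb F_2$-linear. We write $[z^u]$ for the coefficient of $z^u$.

**Lemma 2.** *(i) For any $f_1,\dots,f_r:F\to\mathbb F_2$,*
$$\sum_{a\in F}\prod_{i=1}^r f_i(a)=\sum_{c=1}^{r}\sum_{j=0}^{rk-1}\theta^j\,[z^{j+rkc(q-1)}]\prod_{i=1}^r\hat f_i .$$
*This uses $r^2k$ coefficients, all at exponents below $r^2kq$.*

*(ii) Let $S=\sum_{j\le h}\binom kj$. If $f$ has degree at most $h$ in the $k$ binary coordinates, then $\hat f$ has at most $kS$ terms and can be computed in time $S^2k^{O(1)}$.*

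*Proof.* (i) Before reduction in $F$, the product has degree less than $rk$ in $\theta$. Hence different monomials $\theta^ja^e$ go to different powers of $z$. The degree in $a$ is at most $r(q-1)$. Finally, $\sum_{a\in F}a^e$ equals 1 if $e$ is a positive multiple of $q-1$, and 0 otherwise.

(ii) Each coordinate is $\mathbb F_2$-linear, so it has the form $\sum_{j<k}\gamma_ja^{2^j}$ with $\gamma_j\in F$. In a product of at most $h$ coordinates, every exponent has binary digit sum at most $h$. The reduction $e\mapsto(e\bmod q)+\lfloor e/q\rfloor$, valid because $a^q=a$, does not increase the digit sum. Hence only $S$ exponents can occur. We expand each of the at most $S$ monomials of $f$, reducing after every multiplication. ∎

The sparsity in (ii) is well known in cryptography; see Kipnis and Shamir (1999) for the quadratic case.

## 5. Proposed reduction

Let $P_{y,i}\in\mathbb F_2[z]$, for $0\le y<R$ and $1\le i\le r$, have degree less than $M$, where $R\le M$. We will read the bit
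$$\sigma(u)=\sum_{y=0}^{R-1}[z^{u-y}]\prod_{i=1}^rP_{y,i}(z) \tag{5}$$
from non-crossing probabilities.

The difficulty is that a path may combine jumps that were meant for different values of $y$. Recording $y$ in each jump would multiply the number of levels by $R$. Instead we offer every jump twice, once on each side of the time at which the boundary passes the level assigned to $y$. Among the steps that follow this time, only those meant for $y$ are unpaired. All other contributions cancel modulo 2.

### 5.1 The boundary

**Definition 1.** Put
$$m=r+1,\quad K=mM,\quad T=m2^m,\quad \tau_i=T+2^i\ \ (0\le i\le r),\quad \tau=\sum_i\tau_i=mT+2^m-1.$$
A step of *class* $i$ and *offset* $e\in[0,M)$ has jump size $K\tau_i+e$. Let $\Lambda_y$ be any list of steps of classes $1,\dots,r$ such that, for each $i$, the sum of $z^e$ over its class-$i$ steps equals $P_{y,i}$ in $\mathbb F_2[z]$. Arrange the steps as follows.

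1. First come $R$ *selectors*, of class 0 and offsets $0,\dots,R-1$.
2. Then, for $y=0,\dots,R-1$, come the list $\Lambda_y$, a step of size zero called *checkpoint $y$*, and a second copy of $\Lambda_y$.

The boundary starts at 0, is raised to $K\tau_0+y+1$ at checkpoint $y$, and is otherwise constant. For $0\le u<K$, the *target* is $V=K\tau+u$.

**Lemma 3.** *A multiset of nonzero steps whose sizes sum to $V$ has exactly one step of each class. The number $A$ of such sets whose path does not cross the boundary satisfies $A\equiv\sigma(u)\pmod 2$.*

*Proof.* More than $m$ steps have total at least $K(m+1)T\ge K(\tau+1)>V$. With at most $m$ steps, the offsets sum to less than $K$, so the numbers $\tau_i$ of the steps sum to $\tau$. Fewer than $m$ of these numbers sum to at most $(m-1)(T+2^{m-1})<mT$. Thus there are exactly $m$ steps, and $m$ powers of two sum to $2^m-1$. These powers are distinct, since merging two equal ones would express a number of binary digit sum $m$ with fewer than $m$ powers. This proves the first claim.

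Consider such a set with selector $y$. Its path stays at $K\tau_0+y$ from the selector until the next jump. After that jump it is at least $2KT$, which exceeds every bound. The level $K\tau_0+y$ satisfies all checkpoints before $y$ and violates checkpoint $y$. So the path crosses if and only if its other $r$ steps all come after checkpoint $y$.

For $i\ge1$, let $C_i(z)$ be the sum of $z^e$ over all class-$i$ steps. Let $C_{y,i}(z)$ be the same sum over those after checkpoint $y$. Then
$$A=\sum_y[z^{u-y}]\Big(\prod_{i=1}^rC_i-\prod_{i=1}^rC_{y,i}\Big).$$
Every list appears twice, so $C_i\equiv0\pmod 2$. After checkpoint $y$, the list $\Lambda_y$ appears once and each later list appears twice. Hence $C_{y,i}\equiv P_{y,i}\pmod2$. ∎

### 5.2 From counts to probabilities

Append a final step of size zero, with bound $V$ in one instance and $V+1$ in another. The difference of the two values of (1) is
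$$\Delta=\Pr[\text{no crossing, and the final level equals the target}]. \tag{6}$$
Any instance can be enlarged by adding steps of size zero.

**Proposition 1.** *Suppose the $P_{y,i}$ have $E$ terms in total. Then $\sigma(u)$ can be recovered from two instances of (P), or two of (B), with $n=O(m^32^mM+E)$ and all $\lambda_t=1/n$, each computed with error $n^{-m-1}$.*

*Proof.* Use one step per term. Take $n>16$ to be at least $V+1$ and at least the number of steps. Suppose $n'$ steps are nonzero. Each set counted by $A$ has probability $n^{-m}e^{-n'/n}$ under (P), and $n^{-m}(1-1/n)^{n'-m}$ under (B). By Lemma 3, $\Delta$ is $A$ times this known number, which is at least $n^{-m}/4$. Rounding recovers $A$. ∎

To keep the jumps small compared with $n$, we run several families of polynomials one after another.

**Proposition 2.** *Let $\sigma_1,\dots,\sigma_J$ be sums of the form (5) with common $r,R,M$ and $E$ terms in total. For every $n\ge n_0$, where $n_0=O(Jm^42^mM+E)$, the bit $\sum_\rho\sigma_\rho(u)$ can be recovered from two instances of (B) of size $n$. Their jump sizes are $O(m^42^mM)$, and error $n^{-(m+2)^2}$ suffices.*

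*Proof.* Let $H=mK(\tau+1)$ and $\eta=n^{-m-3}$. Place the selectors once, at the start. Round $\rho=1,\dots,J$ consists of a *lift* step of size $H$, followed by the lists and checkpoints for $\sigma_\rho$. Its checkpoint $y$ has bound $(\rho-1)H+K\tau_0+y+1$. Lifts jump with probability $1-\eta$, and all other steps, called *ordinary*, jump with probability $\eta$. In (6) we use the target $(J-1)H+V$.

Call a failed lift or a nonzero ordinary jump a *rare event*. Since $H>V$, reaching the target exactly requires a failed lift. If two or more lifts fail, the ordinary jumps sum to more than $H$, so there are more than $m$ of them. Such outcomes contain at least $m+2$ rare events. Their total probability is at most $(n\eta)^{m+2}=\eta^{m+1}/n$.

Suppose that only lift $\rho$ fails. Then the ordinary jumps sum to $V$, so there is one of each class. Let $y$ be the selector. In the rounds before $\rho$, the lifts keep the path above the boundary. From round $\rho$ on, the path is safe once it has made two ordinary jumps. As in Lemma 3, it therefore crosses if and only if its other $r$ ordinary jumps all come after checkpoint $y$ of round $\rho$.

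Let $A'$ count the non-crossing outcomes that have one failed lift and end at the target. The parity computation of Lemma 3, summed over $\rho$, gives $A'\equiv\sum_\rho\sigma_\rho(u)$. Each of these outcomes has the same known probability $\eta^{m+1}(1-\eta)^{n'-m-1}\ge\eta^{m+1}/2$, where $n'$ is the number of nonzero steps. As $\eta^{m+1}/n=n^{-(m+2)^2}$, rounding recovers $A'$. ∎

**Proposition 3.** *Suppose each $P_{y,i}$ is the sum of a subset of a list $\mathcal D_i$ of polynomials of degree less than $M$, where $\mathcal D_i$ does not depend on $y$. Let $d=1+\sum_i|\mathcal D_i|$. Then $\sigma(u)$ can be recovered from two instances of (C) with at most $d$ laws and $n=O(m^32^mM+Rd)$, each computed with error $n^{-2m-1}$.*

*Proof.* Form $\Lambda_y$ by listing the terms of each summand in turn, and give every step the Poisson intensity $n^{-2}$. The boundary is constant along a list. So the steps of one summand may be merged into a single compound Poisson step, whose jump law is uniform on their sizes. This law depends only on $i$ and on the member of $\mathcal D_i$. Merge the selectors in the same way.

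This leaves $O(Rd)$ steps. Each has intensity at most $1/n$, so the total intensity $\lambda$ of the nonzero steps is at most 1. By Lemma 3, $\Delta=An^{-2m}e^{-\lambda}$, and rounding recovers $A$. ∎

### 5.3 The lower bounds

**Theorem 1.** *Assume Hypothesis 1 and let $\delta>0$.*

*(a) For increments (P), and also for (B), the probability (1) cannot be computed to $\log^2n$ bits in time $O(n^{2-\delta})$, even if all $\lambda_t=1/n$.*

*(b) For each $\gamma\in(0,1]$ and increments (B) with $w_t\le n^\gamma$, it cannot be computed to $\log^3n$ bits in time $O(n^{1+\gamma-\delta})$.*

*Proof.* We show that an algorithm as in (a) or (b) violates Hypothesis 1 with $\varepsilon=\delta/3$ and a small enough $\alpha$. We may assume $\delta\le1$ in (a) and $\delta\le\gamma$ in (b).

Let $p_1,\dots,p_r$ be the given polynomials, with $r\le\alpha v$. Regard $k$ of the variables as an element $a\in F$. For each assignment $y$ of the others, put $f_{y,i}(a)=1+p_i(y,a)$. The required parity is $\sum_y\sum_a\prod_if_{y,i}(a)$. By Lemma 2(i), it is determined by the bits
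$$\sum_y[z^u]\prod_{i=1}^r\hat f_{y,i} \tag{7}$$
for $r^2k$ values of $u<r^2kq$. By Lemma 2(ii), the $\hat f_{y,i}$ have $E\le2^{v-k+\kappa v}v^{O(1)}$ terms in total. They can be found in time $2^{v-k+2\kappa v}v^{O(1)}$.

(a) Take $k=\lceil v/2\rceil$, $R=2^{v-k}$ and $M=2rkq$, and number the assignments $y=0,\dots,R-1$. Put $P_{y,1}=z^{R-y}\hat f_{y,1}$ and $P_{y,i}=\hat f_{y,i}$ for $i>1$. Then (7) equals $\sigma(R+u)$, and $R+u<K$.

Proposition 1 gives instances with $2^{v/2}\le n\le2^{(1/2+\kappa)v}v^{O(1)}$. They need $(m+1)\log n\le\log^2n$ bits for large $v$. Taking medians of $O(v)$ runs makes all answers correct with high probability. The total time is at most
$$2^{(1-\delta/2+2\kappa)v}v^{O(1)},$$
which is $O(2^{(1-\delta/3)v})$ when $\kappa<\delta/12$.

(b) Take $k=\lfloor\gamma v/(1+\gamma)\rfloor$. Divide the assignments into $J=2^{v-2k}$ families of size $R=q$, and define $M$ and the polynomials within each family as in (a). Apply Proposition 2 with
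$$n=\big\lceil2^{(1/(1+\gamma)+2\kappa/\gamma)v}\big\rceil.$$
For large $v$ we have $n\ge n_0$, the jump sizes are at most $2^{k+\kappa v}v^{O(1)}\le n^\gamma$, and $(m+2)^2\log n\le\log^3n$. The total time is $2^{(1-\delta/(1+\gamma)+O(\kappa/\gamma))v}$, which is $O(2^{(1-\delta/3)v})$ for small $\alpha$. ∎

**Corollary 1.** *Assume Hypothesis 1 and let $\delta>0$. Neither the p-value of the statistic (2) nor the probability (3) can be computed to $\log^2n$ bits in time $O(n^{2-\delta})$.*

The proof is in Appendix A.

*Remark 1.* For systems of a fixed degree $h$, the proof of Lemma 1 may merge $\lfloor\alpha v/h\rfloor$ equations at a time. This leaves $r=O(h/\alpha)$, so Proposition 1 needs only error $n^{-C}$ for a constant $C$. Hence, if a single $\delta\in(0,1]$ allowed time $O(n^{2-\delta})$ for every fixed $C$, systems of every fixed degree could be solved in time $2^{(1-\delta/3)v}v^{O(1)}$.

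The next proof uses random parities, as in Abboud et al. (2015), and interpolation of a list of vectors, as in Williams (2016).

**Theorem 2.** *Assume Hypothesis 2 and let $\delta>0$. For increments (C), the probability (1) cannot be computed to $\log^2n$ bits in time $n^{2-\delta}d^{O(1)}$.*

*Proof.* Assume $\delta\le1$. By repeating vectors, take $N=q=2^k$. Write the lists as $x_y$, $0\le y<q$, and $x'_a$, $a\in F$. Choose independent uniform vectors $g_1,\dots,g_{2k+4}\in\mathbb F_2^D$ and bits $s_y,s'_a$. Over $\mathbb F_2$, put
$$\Gamma_{y,a}=\prod_{j=1}^{2k+4}\Big(1+\sum_{l=1}^Dg_j[l]\,x_y[l]\,x'_a[l]\Big),\qquad Y=\sum_{y,a}s_ys'_a\Gamma_{y,a}.$$
For a disjoint pair, $\Gamma_{y,a}=1$. For any other pair this has probability $2^{-2k-4}$. Thus $\Pr[Y=1]\le1/16$ if there is no disjoint pair. If there is one, then $\Gamma\ne0$ and $\Pr[Y=1]\ge1/4$. So it suffices to compute $Y$ a constant number of times.

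Fix an integer $B>7/\delta$ and multiply the factors of $\Gamma_{y,a}$ in groups of at most $B$. As a function of $a$, each group is a sum of monomials of degree at most $B$ in $x'_a[1],\dots,x'_a[D]$. There are at most $(D+1)^B$ such monomials, and they do not depend on $y$. Treat $s_ys'_a$ as one more factor, equal to either $0$ or $s'_a$. This gives $r_0\le2k/B+O(1)$ factors.

Interpolate each monomial, and the function $s'_a$, in time $qk^{O(1)}$ (von zur Gathen and Gerhard, 2013, Ch. 10). Apply Lemma 2(i) with $r_0$ factors. It remains to find $r_0^2k$ sums of the form (7).

Using digits in base $2^B$, write $z^{q-1-y}$ as a product of $\lceil k/B\rceil$ further factors, each taken from a list of $2^B$ powers of $z$. With these factors added, and with $R=q$ and $M=r_0kq$, the sum (7) equals $\sigma(q-1+u)$, where $q-1+u<K$. Proposition 3 now applies with
$$m\le 3k/B+O(1),\qquad d=O(k(D+1)^B),\qquad N\le n\le N^{1+3/B}(kD)^{O(1)}.$$
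It needs $(2m+1)\log n\le\log^2n$ bits for large $N$. The total time is $N^{2-\delta+6/B}(kD)^{O(1)}$, contrary to Hypothesis 2. ∎

## 6. Matching algorithms

Write $\|\cdot\|$ for the sum of the absolute values of the coefficients. We use fixed-point numbers with unit $\epsilon=2^{-\Theta(L)}$, with a sufficiently large constant in the exponent. Polynomials are multiplied exactly by fast integer multiplication and then rounded. We pad the number of steps to a power of two, $N$, and split blocks in halves.

**Proposition 4.** *Let $\log N=O(L)$. Suppose that for every dyadic block $(s,t]$ of $\ell$ steps, and any numbers $c_j$ at its boundary increases, the series $\Phi_{s,t}$ and $z^{-b_s}G_{s,t}$ can be computed modulo $z^{2\ell}$ with error $N^{O(1)}\epsilon(1+\|c\|)$ in time $\ell\Theta$, where $\Theta\ge1$. Then (1) can be computed to $L$ bits in time $N\Theta L^{O(1)}$.*

*Proof.* A recursive procedure receives the coefficients $x$ of $Q_s$ on $[b_s,b_t)$ and returns $c_{s+1},\dots,c_t$. For a single step this takes at most one multiplication, by $\varphi_t(0)$. For a longer block with midpoint $s'$, it solves the left half, obtains $Q_{s'}$ on $[b_{s'},b_t)$ from (4), and solves the right half. Since $b_t-b_s\le t-s$, each level of the recursion costs $N\Theta L^{O(1)}$.

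The exact maps from $x$ to $c$, from $x$ to $Q_{s'}$, and from $c$ to $G$ are linear and do not increase $\|\cdot\|$. Put $\nu=1+\|x\|$. Suppose that on each half the error is at most $e\le1$ times one plus the norm of its input. The left output then has error at most $e\nu$. The right input has error at most $(e+N^{O(1)}\epsilon)\nu$, and one plus its norm is at most $3\nu$. The whole output therefore has error at most $(5e+N^{O(1)}\epsilon)\nu$. After $\log N$ levels the error is $N^{O(1)}\epsilon\le2^{-L}$. ∎

**Theorem 3.** *The probability (1) can be computed deterministically*

*(a) to $L$ bits in time $nWL^{O(1)}$, for (P) or (B) with $w_t\le W$, where $W\ge1$;*

*(b) to $L$ bits in time $nL^{O(d)}$, for (C);*

*(c) with error $n^{-C}$ in time $n^{2-1/(8C+18)}\log^{O(1)}n$, for (P) or (B) and each fixed integer $C\ge1$.*

*Proof.* For (a) and (b), we compute the series needed by Proposition 4 up a binary tree, using
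$$\Phi_{s,t}=\Phi_{s,s'}\Phi_{s',t},\qquad G_{s,t}=G_{s,s'}\Phi_{s',t}+G_{s',t}. \tag{8}$$
We store $G_{s,t}$ divided by $z^{b_s}$. Since $\|\Phi\|=1$ and $\|G\|\le\|c\|$, errors relative to $1+\|c\|$ grow by at most a constant factor per level.

(a) Truncating each Poisson count at $O(L)$ changes its law by at most $\epsilon$. The two polynomials of a block of $\ell$ steps then have degree $O(\ell WL)$. Hence $\Theta=WL^{O(1)}$.

(b) The idea is to count the large jumps in a block and to choose their sizes only higher up the tree.

First we make the mean of each step small. Jumps are at most $n$, and $1-e^{-x}\ge x/2$ on $[0,1]$. Therefore
$$\Pr[\xi_t<n]\le e\,\mathbb Ee^{-\xi_t/n}\le\exp\big(1-\mathbb E\xi_t/(2n)\big).$$
So we may discard all steps after $\mathbb E\xi_t$ first exceeds a suitable multiple of $nL$. Subdividing the others gives $N=O(nL)$ steps, each of mean at most 1.

In a block of $\ell$ steps, call a jump *large* if it exceeds $\ell$. Mark a large jump of law $\mu_i$ by a variable $\zeta_i$. That is, put $\bar\mu_i(\ell)=\sum_{w>\ell}\mu_i(w)$ and, for a step with law $\mu_i$, replace $\varphi_t$ by
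$$\varphi_t^{(\ell)}=\exp\Big(\lambda_t\Big(\sum_{w\le\ell}\mu_i(w)z^w+\bar\mu_i(\ell)\zeta_i-1\Big)\Big).$$
In any part of the block, the number of large jumps is Poisson with mean at most 1. The sum $Y$ of the other jumps satisfies $\mathbb Ee^{Y/\ell}\le e^{e-1}$, because $e^x-1\le(e-1)x$ on $[0,1]$. We may therefore truncate $\Phi$ and $z^{-b_s}G$ at degree $O(L)$ in the $\zeta_i$ and $O(\ell L)$ in $z$, with error $\epsilon(1+\|c\|)$. This leaves $\ell L^{O(d)}$ coefficients. For $\ell=1$ they come from the Taylor series.

Before merging two blocks by (8), substitute
$$\zeta_i\ \mapsto\ \frac{\sum_{\ell<w\le2\ell}\mu_i(w)z^w+\bar\mu_i(2\ell)\zeta_i}{\bar\mu_i(\ell)}$$
for each $i$ with $\bar\mu_i(\ell)>0$. This turns every $\varphi_t^{(\ell)}$ into $\varphi_t^{(2\ell)}$, and hence converts $\Phi$ and $G$ as well. It does not increase $\|\cdot\|$. The substitution and the merge cost $\ell L^{O(d)}$. At the root, one more substitution followed by $\zeta_i=0$ gives the required series modulo $z^{2\ell}$. Hence $\Theta=L^{O(d)}$.

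(c) Here we apply (4) without recursion, as Moscovich does, and suppress logarithmic factors. After truncation, each $X_t$ takes $O(\log n)$ values. Call $X_t$ *large* if it exceeds $\sqrt n$, and let $\pi_t$ be the probability of this. Discard all steps after $\sum\pi_t$ first reaches $2\sqrt n$. By the Chernoff bound, the process is then at least $n$ except with probability $e^{-\sqrt n/4}$.

Put $h=4C+8$ and $\ell=\lceil n^{1/(2h+2)}\rceil$. Greedily form $O(n/\ell+n^{3/4})$ blocks. Each is either a single step, or has at most $\ell$ steps and $\sum\pi_t\le n^{-1/4}$.

Within a block $(s,t]$, drop from each $\Phi_{j,t}$ the outcomes with $h$ or more large increments. This changes it by at most $n^{-h/4}$ and leaves at most $\ell^h\sqrt n$ terms, up to logarithmic factors. Compute these polynomials for $j=t,t-1,\dots,s$ by sparse multiplication, keeping track of the number of large increments. Obtain the $c_j$ by direct propagation on the levels $[b_s,b_t)$. Then obtain $Q_t$ on $[b_t,n)$ from (4), with one long convolution.

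The total cost is $n^2/\ell+n^{7/4}+n^{3/2}\ell^h=O(n^{2-1/(2h+2)})$. The exact map of a block, acting jointly on $Q$ and the accumulated crossing probability, does not increase $\|\cdot\|$. The errors of the $O(n)$ blocks therefore add up to $O(n^{1-h/4})=O(n^{-C-1})$. ∎

*Remark 2.* By part (c), Theorem 1(a) becomes false if $\log^2n$ bits are replaced by $C\log n$ bits for any one fixed $C$. Remark 1 describes what happens as $C$ grows.

## 7. Conclusion

Whether quadratic-time propagation can be improved depends on the jumps of the process. At polylogarithmic accuracy, bounded jumps or a fixed number of jump laws allow near-linear time. If each step has its own jump size, any polynomial saving at that accuracy would give exponential savings for general CNF satisfiability and for low-degree polynomial systems. For two-point increments, Hypothesis 1 determines the exponent at every intermediate jump size.

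The lower bounds are conditional and concern worst-case inputs. We have not implemented the algorithms. For purely Poisson increments with jumps at most $n^\gamma$, $0<\gamma<1$, we do not know whether the exponent $1+\gamma$ is optimal, because Proposition 2 uses nearly deterministic jumps.

## Appendix A. Reductions to ruin probabilities and weighted p-values

To prove Corollary 1, it suffices to recover the number $A$ of Lemma 3 from two instances of each problem, with size $O(n_0)$ and accuracy $O(m\log n_0)$ bits. Here $n_0$ is the size in Proposition 1. The proof of Theorem 1(a) then applies for small $\alpha$.

**Ruin.** Take the type (B) instance without its final bound, reverse the order of its steps, and let $\xi'$ be the new partial sums. On the event that the total is $V$, we have $\xi_t\ge b_t$ if and only if $\xi'_{n_0-t}\le V-b_t$. Put $a_t=V-b_{n_0-t}$, with $b_0=0$. This sequence is non-decreasing and ends at $V$. Then $\Delta$ is the difference between the values of (3) for the bounds $a_t$ and $\min(a_t,V-1)$.

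**Weighted samples.** Let $n=2n_0+3$, $Z=V+2$, $\omega=1/(8n^2Z)$ and $s=3/(4n)$. Define
$$\xi(x)=\sum_jw(U_j)\mathbf 1(U_j\le x),\qquad g(x)=n\int_0^xw-\tfrac34 .$$
Then $D_w\le s$ if and only if $\xi\ge\lceil g\rceil$ everywhere. Lay out the following intervals in the order of Definition 1.

- Each nonzero step becomes a *cell* of length $\omega$, whose weight is the size of the step.
- Each increase of the boundary by an amount $j$, including a final increase to $V$, becomes a *ramp* of weight $Z$ and length $j/(nZ)$.
- The last interval has length $1/(2nZ)$. Its weight is $Z$ in the first instance and $2Z$ in the second.

The total length is less than $1/n$. Precede these intervals by an interval $[0,x_0]$ of weight zero, so as to fill $[0,1]$.

The cells raise $g$ by at most $1/8$ altogether. Hence $\lceil g\rceil$ equals the current discrete bound on every cell and at the end of every ramp. Also, $\lceil g(1)\rceil$ is $V$ in the first instance and $V+1$ in the second. In the second instance, $g$ passes $V$ at a known point $x_1$ of the last interval.

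Use the same sample in both instances. The outcomes differ exactly when the path has not crossed before the last interval and $\xi(x_1)=V$. Since $Z>V$, all points in $(x_0,x_1]$ then lie in cells. By Lemma 3 they form one of the $A$ non-crossing sets of $m$ steps. So the two p-values differ by
$$A\,\frac{n!}{(n-m)!}\,\omega^m(1-x_1+x_0)^{n-m}.$$
The factor multiplying $A$ is known and is at least $(8n^3)^{-m}/4$. Thus $O(m\log n)$ bits suffice. ∎

## Appendix B. Proof of Lemma 1

Decrease the constants of the parity algorithm so that $\varepsilon\le1/2$ and $\kappa\le1/6$. Put $B=\lceil3/\alpha\rceil$ and $\beta=\alpha/B$. All polynomial manipulations below take time $2^{3\kappa v}v^{O(1)}\le2^{v/2}v^{O(1)}$.

1. Replace the equations by $v+5$ random linear combinations. The solution set is unchanged with probability at least $31/32$. If it is nonempty, adding a random number, at most $v+2$, of random affine equations leaves exactly one solution with probability $\Omega(1/v)$ (Valiant and Vazirani, 1986). Merge the equations $p_i=0$ in groups of at most $B$ into equations $1+\prod_i(1+p_i)=0$. For large $v$, this leaves at most $\alpha v$ equations of degree at most $\alpha v$. Compute the parity, and repeat the isolation $O(v)$ times.

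2. Following Razborov (1987), replace each clause by the equation $\prod_{j\le\lfloor\beta v\rfloor}(1+\ell_j)=0$, where the $\ell_j$ are sums of independent random subsets of its literals. An assignment that violates the clause violates the equation. A fixed satisfying assignment solves all the equations with probability at least $1-2^{\beta v-2}2^{-\lfloor\beta v\rfloor}\ge1/2$. Apply part 1 a constant number of times.

3. Encode $k$ vertices by $v=k\lceil\log N\rceil$ bits. For each choice of $h$ positions, the condition that their vertices form an edge depends on $hv/k\le\beta v$ bits. It is therefore one equation of degree at most $\beta v$. Apply part 1. ∎
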